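# The computational price of localized demographic parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized demographic parity requires group-wise distribution functions to agree only at selected thresholds. For linear models this constraint is nonconvex, and we determine how well it can be enforced in polynomial time. Suppose that some fair linear predictor has $L^r$ error $\rho$, and allow an additional parity violation $\delta$. One convex program, followed by dithering, achieves error $O(\rho\,\delta^{-1/\min(r,3)})$ on every dataset. Improving this by more than a constant factor is NP-hard. For least squares, the optimal approximation ratio for the price of fairness is therefore $\Theta(1/\delta)$.

The same scale limits localization. Our guarantee only needs the competing predictor to be fair on windows of width $O(\rho\,\delta^{-1/\min(r,3)})$ around the thresholds. If the windows are narrower by a constant factor, even an exponential approximation ratio is NP-hard. We also give distribution-free finite-sample guarantees, and we prove the same $\Theta(1/\delta)$ threshold for unrestricted group-aware predictors with vector outputs.

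## 1. Introduction

Demographic parity (DP) asks that a prediction have the same law in every sensitive group. Charpentier, Denis, Elie, Hebiri and Hu (2026) propose to require this only where decisions are made, at a few thresholds or on a window of scores. They solve the problem when the predictor is an arbitrary scalar function of the features and the group. They count computational simplicity among the advantages of such constraints.

This freedom is often unavailable. A tariff or a scorecard may have to remain linear, and it may be forbidden to use the group. Parity at a threshold then becomes a discontinuous, nonconvex constraint on the coefficients. How much accuracy must an efficient method give up, and does localizing the constraint help? We answer both questions up to constant factors.

**Related work.** For unrestricted group-aware predictors, full DP is a Wasserstein barycenter problem (Chzhen et al., 2020; Le Gouic et al., 2020). Localized versions are treated by Charpentier et al. (2026) and Le et al. (2026).

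For restricted classes, Agarwal et al. (2019) obtain near-optimal randomized predictors, given oracles for problems that are intractable in the worst case. He et al. (2026) enforce parity on percentile intervals and compute near-stationary points. Deza et al. (2024) study linear regression with parity at finitely many thresholds. They observe NP-hardness and give mixed-integer formulations and a strong conic relaxation. Ye et al. (2024) prove NP-hardness of a Wasserstein variant. Other methods constrain moments (Komiyama et al., 2018; Aswani and Olfat, 2022), and Lohaus et al. (2020) show that common convex proxies need not deliver parity. We know of no earlier worst-case approximation ratio in polynomial time.

The closest earlier lower bound is due to Woodworth et al. (2017). Under an average-case assumption, they show that it is hard to compete with linear predictors whose sign satisfies equalized odds. This is analogous to a window of width zero in our setting.

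**Our framework.** We measure error in $L^r$ and compare with the best linear predictor that is fair on a neighborhood of the thresholds. As in Agarwal et al. (2019), coefficients may be randomized. Full DP and finitely many thresholds are both covered.

**Why dithering?** Charpentier et al. add a negligible noise to break ties. We use noise at a larger, precisely chosen scale. At that scale, the distribution functions of all accurate predictors are nearly affine in the first two moments of their coefficients. A single Taylor expansion is then a global relaxation.

The ingredients have precedents. Noise is calibrated to a transport distance in Song et al. (2017), smoothed parity constraints appear in Cho et al. (2020), and Gaussian rounding goes back to Goemans and Williamson (1995). Our reductions start from Håstad (2001).

**Contributions.** (i) We give a convex relaxation with a worst-case guarantee for threshold parity. (ii) We prove that its ratio and its window width are optimal up to constants for every rational $r\ge1$, and that randomization is necessary. (iii) We obtain the sharp ratio for vector-valued scores, with no restriction on the predictor.

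## 2. Statistical setting

**Data and risk.** Let $(X,S,T)$ take values in $\mathbb R^d\times\mathcal S\times\mathbb R$, with $\mathcal S$ finite. The first coordinate of $X$ is $1$, and $X$ may or may not encode $S$. Write $\mathbb P_s=\mathbb P(\cdot\mid S=s)$, $\mathbb E_s$ for its expectation, and $\pi_{\min}=\min_s\mathbb P(S=s)>0$. The target $T$ is either the response $Y$ or the output of a base regressor.

A *predictor* is $f=\langle w,X\rangle$, where $w$ is a random vector independent of $(X,S,T)$. It is *deterministic* if $w$ is constant. Fix a rational $r\ge1$ and set
$$D_r(f)=\big(\mathbb E|f-T|^r\big)^{1/r},\qquad q=\min(r,3).$$
If $T$ is the least-squares projection of $Y$ on the linear functions of $X$, then
$$\mathbb E(Y-f)^2=\mathbb E(Y-T)^2+D_2(f)^2 .$$
In that case $D_2(f)^2$ is the price paid for fairness.

**Localized constraints.** For $\mathcal Z\subset\mathbb R$, let
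$$\mathcal U_{\mathcal Z}(f)=\sup_{z\in\mathcal Z}\max_{s,s'}\big|\mathbb P_s(f\le z)-\mathbb P_{s'}(f\le z)\big|.$$
For finite $\mathcal Z$, the condition $\mathcal U_{\mathcal Z}(f)=0$ is the $\mathcal Z$-DP constraint of Charpentier et al. For $\mathcal Z=\mathbb R$ it is full DP. We write $\mathcal Z^h=\mathcal Z+[-h,h]$ and $\mathcal Z^\infty=\mathbb R$.

### 2.1. The approximability threshold

An *instance* consists of:

- an explicitly listed, finitely supported law with rational data;
- a finite union $\mathcal Z$ of closed intervals with rational or infinite endpoints, single points being allowed;
- rationals $\rho>0$, $\varepsilon\ge0$ and $\delta\in(0,1]$.

An *$h$-benchmark* is a predictor with $D_r\le\rho$ and $\mathcal U_{\mathcal Z^h}\le\varepsilon$. A *$\Lambda$-solution* is a predictor with $D_r\le\Lambda$ and $\mathcal U_{\mathcal Z}\le\varepsilon+\delta$.

The problem $\mathrm{Fair}(h,\Lambda)$ is to return a $\Lambda$-solution or to report correctly that no $h$-benchmark exists. We call it NP-hard if it is NP-hard to distinguish instances with a deterministic $h$-benchmark from instances with no $\Lambda$-solution. The critical scale is
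$$h^\star=\rho\,\delta^{-1/q}.$$

**Theorem 2.1 (Approximability of localized parity).** Let $C_r=48\sqrt r$ and $c=10^{-6}$.

1. For $h=\Lambda=C_r\pi_{\min}^{-1/r}h^\star$, the problem $\mathrm{Fair}(h,\Lambda)$ is solvable in time polynomial in the input size.

Now fix a rational $\delta\le10^{-4}$. The following problems are NP-hard, even with two groups of equal size, $\varepsilon=0$, and $T$ a coordinate of $X$:

2. $\mathrm{Fair}(\infty,\,c\,h^\star)$ with $\mathcal Z=\{0\}$;
3. $\mathrm{Fair}(c\,h^\star,\,2^d\rho)$ with $\mathcal Z=\{0\}$;
4. $\mathrm{Fair}(\infty,\,2^d\rho)$ with $\mathcal Z=\mathbb R$, if solutions must be deterministic.

Parts 1 and 2 identify the optimal ratio. For least squares it is $\Theta(1/\delta)$ on $D_2^2$. The exponent improves with $r$ until $r=3$ and then stops.

Localization does not improve this ratio. In part 2 the benchmark is exactly fair at every threshold, while the solution is tested at only one. Part 3 shows that localizing below the scale $h^\star$ destroys approximability altogether. Part 4 shows that randomization cannot be removed.

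**Nonlinear learners.** The lower bound extends to arbitrary attribute-blind rules under an average-case assumption. It is a constant-noise form of the assumption of Alekhnovich (2003); see also Feige (2002). Daniely et al. (2013) used an assumption of this kind against improper learners with few samples.

**Assumption 2.2 (Noisy 3-LIN).** Consider $O(n)$ equations $y_iy_jy_k=b$ on independent uniform triples of distinct indices in $[n]$. No randomized polynomial-time test distinguishes the following two cases with constant advantage:

- the right-hand sides come from a hidden uniform $y\in\{\pm1\}^n$ and are flipped independently with probability $1/4$;
- the right-hand sides are independent uniform signs.

**Proposition 2.3.** Fix a rational $\delta\le10^{-4}$, and take two equal groups and $\varepsilon=0$. Under Assumption 2.2, no polynomial-time learner using $O(d)$ samples has the following guarantee: whenever an $\infty$-benchmark exists, it returns with probability at least $3/4$ an efficiently computable randomized function $f$ of $X$, linear or not, with $\mathcal U_{\{0\}}(f)\le\delta$ and $D_r(f)\le c\,h^\star$.

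## 3. Data-driven algorithm

We first work with a finitely supported law, and then apply the method to an empirical one.

**Dithering.** Let $\xi$ be the sum of three independent uniform variables on $[-\frac12,\frac12]$, independent of everything else. Let $H$ be its distribution function. Then
$$|\xi|\le\tfrac32,\qquad \mathbb E\xi^2=\tfrac14,\qquad 0\le H'\le\tfrac34,\qquad |H''|\le1,$$
and $H''$ is $2$-Lipschitz. Choose a rational $\sigma\in[\sigma_0,2\sigma_0]$, where
$$\sigma_0=2\sqrt r\,\rho\,\pi_{\min}^{-1/r}(4/\delta)^{1/q}.$$

**Convex relaxation.** The variables are $\mu\in\mathbb R^d$ and, if $r>2$, a symmetric matrix $W\succeq\mu\mu^\top$. They stand for $\mathbb E w$ and $\mathbb E ww^\top$. Put
$$v_1=\langle\mu,X\rangle-T,\qquad v_2=X^\top WX-2T\langle\mu,X\rangle+T^2,\qquad a=\frac{z-T}{\sigma},$$
and define
$$\widetilde F_s(z)=\mathbb E_s\Big[H(a)-H'(a)\frac{v_1}{\sigma}+\mathbf 1_{\{r>2\}}H''(a)\frac{v_2}{2\sigma^2}\Big].$$
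This is affine in $(\mu,W)$. Let $\Omega=\mathbb E|v_1|^r$ if $r\le2$, and $\Omega=\mathbb E\,v_2^{r/2}$ if $r>2$. The convex program is to find $(\mu,W)$ such that
$$\Omega\le(2\rho)^r,\qquad |\widetilde F_s(z)-\widetilde F_{s'}(z)|\le\varepsilon+\delta/2\quad\text{for all }z\in\mathcal Z,\ s,s'\in\mathcal S. \tag{1}$$

**Fair predictor.** Take $w=\mu$ if $r\le2$, and $w\sim\mathcal N(\mu,W-\mu\mu^\top)$ if $r>2$. Return
$$\hat f=\langle w,X\rangle+\sigma\xi .$$
This is a predictor in our sense, since the dithering only changes the intercept.

### 3.1. Theoretical study

**Lemma 3.1 (Global linearization).** Let $f$ be any predictor whose coefficients have mean $\mu$ and, if $r>2$, second moment $W$. For every $s$ and $z$,
$$\big|\mathbb P_s(f+\sigma\xi\le z)-\widetilde F_s(z)\big|\le\Big(\frac{D_r(f)}{\pi_{\min}^{1/r}\,\sigma}\Big)^{q}.$$

**Theorem 3.2 (Relaxation and rounding).** If a $\frac32\sigma$-benchmark exists, a solution of (1) can be found in polynomial time. Every solution of (1) gives
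$$\mathcal U_{\mathcal Z}(\hat f)\le\varepsilon+\delta,\qquad D_r(\hat f)\le3\sigma .$$

Since $3\sigma\le C_r\pi_{\min}^{-1/r}h^\star$, this proves part 1 of Theorem 2.1. For least squares the constants can be made small.

**Corollary 3.3 (Least squares).** Let $r=2$ and take instead $\sigma^2=\rho^2/(\pi_{\min}\delta)$. Suppose that a $\frac32\sigma$-benchmark exists. Minimize $\mathbb E v_1^2$ under the linear constraints in (1). Then
$$\mathcal U_{\mathcal Z}(\hat f)\le\varepsilon+\delta,\qquad D_2(\hat f)^2\le\Big(1+\frac1{4\pi_{\min}\delta}\Big)\rho^2 .$$

With finitely many thresholds, this is one linearly constrained least-squares fit. For two equal groups and $\delta=0.1$, the factor is $6$.

**Theorem 3.4 (Finite samples).** Let $(X,S,T)$ have any law with $|T|\le A$, and let $\mathcal Z\subset[-A,A)$. Put $\Lambda=60\,C_r\pi_{\min}^{-1/r}h^\star$ and suppose that a $\Lambda$-benchmark exists. Draw
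$$N\ge C\,\frac{d+\log|\mathcal S|}{\pi_{\min}\delta^2}$$
independent observations, where $C$ is a large absolute constant. Run the algorithm on the empirical law with parameters $(10\rho,\ \varepsilon+\delta/3,\ \delta/3)$, and clip its predictions to $[-A,A]$. With probability at least $3/4$, the resulting $\bar f$ satisfies
$$\mathcal U_{\mathcal Z}(\bar f)\le\varepsilon+\delta,\qquad D_r(\bar f)^r\le\Lambda^r+C(2A)^r\sqrt{d/N}.$$

Nothing is assumed about the law of $X$. With the other parameters fixed, $O(d)$ samples suffice, which is the regime of Proposition 2.3.

### 3.2. Implementation details and practical choices

**Choosing $\rho$.** The rounding guarantee holds for every feasible point of (1), whether or not a benchmark exists. One can therefore try a geometric grid of values of $\rho$ and keep the smallest feasible one.

**Unlabeled data.** If $T$ is a base regressor trained on a separate sample, the procedure needs no further labels.

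**Other constraints.** For $r\le2$, a closed convex restriction on the benchmark's coefficients passes to their mean and can be added to (1). Lemma 3.1 also holds for any conditioning event of probability at least $\pi_{\min}$. Overlapping groups and parity within outcome classes are thus handled in the same way.

## 4. Particular setting: unrestricted vector-valued predictors

We now drop linearity and allow the use of $S$, as Charpentier et al. do, but let the score be a vector. The pair $(T,S)$ has a finitely supported rational law with $T\in\mathbb R^d$. A predictor $f\in\mathbb R^d$ has an arbitrary conditional law given $(T,S)$, and $D(f)^2=\mathbb E\|f-T\|^2$.

There are $M$ decisions of the form $\langle\vartheta_m,f\rangle\le z_m$, with $\vartheta_m\neq0$. A *benchmark* satisfies $D(f)\le\rho$ and $\mathcal U_{\mathbb R}(\langle\vartheta_m,f\rangle)\le\varepsilon$ for all $m$. A *$\Lambda$-solution* satisfies $D(f)\le\Lambda$ and $\mathcal U_{\{z_m\}}(\langle\vartheta_m,f\rangle)\le\varepsilon+\delta$ for all $m$.

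**Theorem 4.1 (Vector scores).** Consider the problem of returning a $\Lambda$-solution or reporting that no benchmark exists.

1. For $\Lambda^2=6\rho^2/(\pi_{\min}\delta)$, it is solvable in time polynomial in the input size and $1/\delta$.
2. For $\Lambda^2=c'\rho^2/(\pi_{\min}\delta)$, where $c'>0$ is absolute, it is NP-hard to distinguish instances with a benchmark from instances with no $\Lambda$-solution. This holds with two groups, $\varepsilon=0$, and any fixed rationals $\pi_{\min}\le1/2$ and $\delta\le10^{-4}$.

With two groups, full DP in this setting is an optimal transport problem and is solved exactly by linear programming. Here, localization is what makes the problem hard.

## 5. Overall conclusion

One scale, $\rho\,\delta^{-1/\min(r,3)}$, gives both the error that efficient methods must accept and the narrowest window on which they can compete with a fair linear predictor.

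These are worst-case results. We have not optimized the constants in the lower bounds, and we report no experiments. The dependence on $\pi_{\min}$ is shown to be sharp only in Theorem 4.1. Proposition 2.3 says nothing about nonlinear learners with superlinear sample sizes.

## Impact Statement

The method certifies parity at the monitored thresholds only. It also randomizes scores, so two identical applicants can receive different decisions. Theorem 2.1 shows that this is computationally unavoidable in the worst case, which does not make it acceptable in every application.

# Supplementary Materials

**Appendix overview.** Appendix A proves the lower bounds of Section 2. Appendix B proves the results of Section 3, and hence part 1 of Theorem 2.1. Appendix C treats vector scores.

## A. Proofs for Section 2

A *system* is a list of equations $y_{e_1}y_{e_2}y_{e_3}=b_e$ in unknowns $y\in\{\pm1\}^n$, each involving three distinct variables. With $e$ a uniformly chosen equation, put
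$$y_e=(y_{e_1},y_{e_2},y_{e_3}),\qquad P(y)=\mathbb E_e[b_e\,y_{e_1}y_{e_2}y_{e_3}].$$

**Håstad's theorem.** For every $\gamma>0$, it is NP-hard to distinguish systems in which some assignment satisfies at least a fraction $1-\gamma$ of the equations from systems in which none satisfies more than $\frac12+\gamma$.

In the second case $|P|\le2\gamma$ on all of $[-1,1]^n$, because $P$ is odd and multilinear.

Throughout, $\theta$ is uniform on $\{\pm1\}^3$ and independent of $e$, and $\chi=b_e\theta_1\theta_2\theta_3$.

**Lemma A.1.** Let $g(x)=\int e^{i\omega x}\lambda(d\omega)$, where the complex measure $\lambda$ has total variation at most $1$. For all $z\in\mathbb R$ and $y\in\mathbb R^n$,
$$\big|\mathbb E[\chi\,g(z+\langle\theta,y_e\rangle)]\big|\le\max_{[-1,1]^n}|P|.$$

*Proof.* We have $\mathbb E[\theta_je^{i\omega\theta_jx}]=i\sin(\omega x)$. The expectation therefore equals
$$-i\int e^{i\omega z}P(\sin\omega y_1,\dots,\sin\omega y_n)\,\lambda(d\omega).\qquad\square$$

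### Proof of Theorem 2.1, parts 2–4

We build a population with a small disparity. It can be cancelled cheaply by solving a system, or expensively by moving many scores across the threshold.

**Step 1: parameters.**

- If $r\le3$, take $L=12$ and $p=2L^3\delta$.
- If $r>3$, take $p=1/2$, and let $L$ be the largest even integer not exceeding $(4\delta)^{-1/3}$.

In both cases $L\ge12$, $p\le1/2$ and $p/L^3\ge2\delta$. Put
$$\beta=\frac{9}{2L^3},\qquad \gamma=\frac1{32L^3},\qquad K_0=\frac L2-3,$$
and choose a rational $\rho\in[3p^{1/r},4p^{1/r}]$.

In the first case $K_0=3$ and $h^\star\le4\cdot3456$. In the second, $K_0\ge L/4\ge(4\delta)^{-1/3}/8$ and $h^\star\le4\delta^{-1/3}$. Hence in both cases
$$K_0/48\ge c\,h^\star. \tag{2}$$

**Step 2: an exact completeness value.** Start from Håstad's theorem with this $\gamma$. Repeat the equations so that their number $m$ is a multiple of $1/\gamma$. Then add $\gamma m$ equations on disjoint triples of new variables.

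If an assignment violates $m'\le\gamma m$ old equations, extend it to satisfy exactly $m'$ new ones. It then satisfies exactly $m$ equations in total. With $\alpha=(1-\gamma)/(1+\gamma)\ge\frac12$, it is thus NP-hard to distinguish:

- YES: $P(y)=\alpha$ for some $y\in\{\pm1\}^n$;
- NO: $|P|\le3\gamma$ on $[-1,1]^n$.

**Step 3: a spline.** Let $B$ be the density of the sum of four independent uniform variables on $[-\frac12,\frac12]$. It is even and unimodal, with $B(0)=\frac23$ and $|B'|\le\frac23$. Its Fourier transform is nonnegative. Its third derivative equals $1,-3,3,-1$ on the four unit intervals of $[-2,2]$.

Set $g(x)=\frac32B(x/L+\frac12)$. This function has the following properties:

- it is $1$-Lipschitz and satisfies the hypothesis of Lemma A.1;
- it rises from $0$ to $1$, reached at $-L/2$, and then falls to $0$;
- $g'''=\beta$ on $(-L/2,L/2)$, and $g'''$ has total variation $24/L^3\le6\beta$.

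Let $\bar g(x)=g(\gamma\lfloor x/\gamma\rfloor)$, so that $|\bar g-g|\le\gamma$. Separating its upward and downward jumps gives $\bar g=F_+-F_-$. Here $F_\pm$ are distribution functions of finitely supported rational laws.

Let $U_1,U_2,U_3$ be independent and uniform on $[-1,1]$. Since $\mathbb E[\theta_1g(x-\theta_1)]=-\mathbb E\,g'(x+U_1)$ and $1/\gamma$ is an integer,
$$\Delta(z):=-\mathbb E\big[\theta_1\theta_2\theta_3\,\bar g(z-\theta_1-\theta_2-\theta_3)\big]=\mathbb E\,g'''\big(\gamma\lfloor z/\gamma\rfloor+U_1+U_2+U_3\big).$$
So $\Delta$ is a compactly supported, right-continuous step function. It equals $\beta$ on $[-K_0,K_0]$, and its total variation is at most $6\beta$.

For part 2, take $\Psi=\Delta$ and $K=K_0$. For part 3, take an integer $K>\max(K_0,\,48\cdot2^{n+2}\rho)$ and $\Psi=\beta\,\mathbf 1_{[-K,K)}$. In both cases $\Psi(0)=\beta$. The signed measure $d\Psi$ has total mass zero and variation at most $6\beta$, and it is supported in $\{|t|\ge K\}$. Let $\nu$ be the probability measure proportional to $|d\Psi|$.

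**Step 4: the population.** There are two equally likely groups $s\in\{+,-\}$, and $d=n+2$. Each group contains two kinds of individuals.

- *Equation individuals* have mass $p$. Draw $e$ and $\theta$, and then draw $T$ from $F_{s\chi}$. The features are $(1,T,x)$, where $x\in\mathbb R^n$ has entries $\theta_1,\theta_2,\theta_3$ at $e_1,e_2,e_3$ and zeros elsewhere.
- *Bulk individuals* have mass $1-p$. Their target is distributed according to $(1-p)\nu+s\frac{\alpha p}{2}\,d\Psi$, and their features are $(1,T,0)$.

The bulk measure is nonnegative because $3\alpha p\beta\le1-p$. The construction takes polynomial time.

Write $\Gamma_f(z)=\mathbb P_+(f\le z)-\mathbb P_-(f\le z)$. For the coefficient vector $(0,1,y)$, the bulk contributes $\alpha p\Psi(z)$ to $\Gamma_f(z)$. The equation individuals contribute $p\,G(z,y)$, where
$$G(z,y)=\mathbb E\big[\chi\,\bar g(z-\langle\theta,y_e\rangle)\big].$$

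**Step 5: the YES case.** Take coefficients $(0,1,y)$ with $P(y)=\alpha$. The substitution $\theta_j\mapsto\theta_jy_{e_j}$ gives $G(z,y)=-\alpha\Delta(z)$. Therefore
$$\Gamma_f=\alpha p\,(\Psi-\Delta).$$
This vanishes everywhere in part 2, and on $[-K_0,K_0]$ in part 3. Only equation individuals have nonzero error, and their error is at most $3$. Thus $D_r(f)\le3p^{1/r}\le\rho$. By (2), $f$ is the required deterministic benchmark.

**Step 6: the NO case.** Lemma A.1 gives $|G|\le4\gamma=\beta/36$ everywhere. For arbitrary coefficients $(w_0,w_1,y)$, the contribution of the equation individuals to $\Gamma_f(0)$ is:

- $p\,G(-w_0/w_1,\,y/w_1)$ if $w_1>0$;
- $-p$ times the left limit of $G(\cdot,y/w_1)$ at $-w_0/w_1$ if $w_1<0$;
- zero if $w_1=0$, because $(e,\theta)$ has the same law in both groups.

It is thus at most $p\beta/36$ in absolute value. By averaging, the same holds for randomized coefficients.

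Let $\kappa$ be the probability that $\mathbf 1\{f\le0\}\ne\mathbf 1\{T\le0\}$ when $T\sim\nu$ and $X=(1,T,0)$. The bulk contributes
$$\alpha p\int\mathbb P\big(f\le0\mid X=(1,t,0)\big)\,d\Psi(t)\ \ge\ \alpha p\beta\,(1-6\kappa). \tag{3}$$
Each such crossing has error at least $K$, so $D_r(f)^r\ge\kappa K^r/2$. Consequently
$$D_r(f)\le K/48\quad\Longrightarrow\quad\kappa\le1/24. \tag{4}$$
On the other hand, $\kappa\le1/12$ already implies
$$\Gamma_f(0)\ge p\beta\Big(\frac14-\frac1{36}\Big)=\frac p{L^3}\ge2\delta .$$
So there is no $(K/48)$-solution. With (2) and the choice of $K$, this proves parts 2 and 3.

**Step 7: deterministic solutions.** Give the population of part 2 weight $3/4$. In each group, add mass $1/8$ at each of the targets $T=\pm K'$, with features $(1,T,0)$, where $K'$ is an integer larger than $8\cdot2^d\rho$. The predictor of Step 5 remains an $\infty$-benchmark in the YES case.

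In the NO case, take deterministic coefficients $(w_0,w_1,y)$. If $w_1=0$, the added individuals force $D_r(f)\ge K'/8>2^d\rho$.

If $w_1\ne0$, consider the threshold $w_0$. Before reweighting, the bulk contributes $\pm\alpha p\beta$. The equation individuals contribute at most $p\beta/36$ in absolute value, by Step 6 applied to $f-w_0$. Hence
$$|\Gamma_f(w_0)|\ge\tfrac34\,p\beta\big(\tfrac12-\tfrac1{36}\big)>\delta.$$
This proves part 4. $\square$

### Proof of Proposition 2.3

Use the population of part 2 with $\alpha=1/2$, and draw a fresh random equation for each equation individual. Each sample costs at most one equation from Assumption 2.2.

In the planted case, the hidden assignment has $\mathbb E[b\,y_iy_jy_k]=1/2$, so Step 5 gives an $\infty$-benchmark. By (2) and (4), the learner's output satisfies $|\Gamma_f(0)|\le\delta$ and $\kappa\le1/24$ with probability at least $3/4$.

In the null case, the features of equation individuals have the same law in both groups. They contribute zero to $\Gamma_f(0)$ for every randomized function $f$ of $X$. Inequalities (3) and (4) do not use linearity. So every such $f$ has $\kappa>1/12$ or $\Gamma_f(0)\ge2\delta$.

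A constant number of fresh samples estimates $\kappa$ within $1/100$ and $\Gamma_f(0)$ within $\delta/4$, with probability $0.99$. These estimates distinguish the two cases with constant advantage, contradicting Assumption 2.2. $\square$

## B. Proofs for Section 3

### Proof of Lemma 3.1

The bounds on $H$ give, for all real $a$ and $t$,
$$|H(a-t)-H(a)+tH'(a)|\le\min\big(\tfrac34|t|,\ \tfrac12t^2\big), \tag{5}$$
$$\big|H(a-t)-H(a)+tH'(a)-\tfrac12t^2H''(a)\big|\le\min\big(t^2,\ \tfrac13|t|^3\big). \tag{6}$$
The right side of (5) is at most $|t|^q$ for $q\in[1,2]$. The right side of (6) is at most $|t|^q$ for $q\in[2,3]$.

Put $v=f-T$, so that $\mathbb P_s(f+\sigma\xi\le z)=\mathbb E_sH(a-v/\sigma)$. Given $(X,S,T)$, the variable $v$ has mean $v_1$ and, if $r>2$, second moment $v_2$. Apply (5) or (6) with $t=v/\sigma$. The Taylor polynomial has expectation $\widetilde F_s(z)$. The error is at most
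$$\sigma^{-q}\,\mathbb E_s|v|^q\le\sigma^{-q}\big(\mathbb E_s|v|^r\big)^{q/r}\le\sigma^{-q}\big(D_r(f)^r/\pi_{\min}\big)^{q/r}.\qquad\square$$

### Proof of Theorem 3.2

**Step 1: feasibility with slack.** Let $f$ be a $\frac32\sigma$-benchmark. Project its coefficients on the span of the support of $X$. This leaves the predictions unchanged, and the projected coefficients have a finite $r$-th moment. Let $\mu$ and $W$ be their moments. Jensen's inequality gives $\Omega\le\rho^r$.

For $z\in\mathcal Z$ we always have $z-\sigma\xi\in\mathcal Z^{3\sigma/2}$. Conditioning on $\xi$ gives $\mathcal U_{\mathcal Z}(f+\sigma\xi)\le\varepsilon$. The error in Lemma 3.1 is at most $(\delta/4)(2\sqrt r)^{-q}\le\delta/8$. Hence
$$|\widetilde F_s-\widetilde F_{s'}|\le\varepsilon+\delta/4\quad\text{on }\mathcal Z.$$

**Step 2: rounding.** Take any solution of (1), and let $f_0=\langle w,X\rangle$ be the predictor before dithering. If $r\le2$, then $D_r(f_0)\le2\rho$.

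If $r>2$, then given $(X,S,T)$ the variable $f_0-T$ has law $\mathcal N(v_1,v_2-v_1^2)$. A standard Gaussian has $L^r$ norm at most $\sqrt{r-1}$. The conditional $L^r$ norm of $f_0-T$ is therefore at most
$$|v_1|+\sqrt{r-1}\,\sqrt{v_2-v_1^2}\le\sqrt{r\,v_2}.$$

In both cases $D_r(f_0)\le2\sqrt r\rho$. The coefficients of $f_0$ have the prescribed moments, so Lemma 3.1 applies with error at most $\delta/4$ per group. Thus
$$\mathcal U_{\mathcal Z}(\hat f)\le\varepsilon+\delta/2+\delta/2,\qquad D_r(\hat f)\le2\sqrt r\rho+\tfrac32\sigma\le3\sigma .$$

**Step 3: running time.** Restrict $\mu$ and $W$ to the span of the support of $X$. The constraint on $\Omega$ bounds $v_1$, and $v_2$ when $r>2$, at every support point. The feasible set therefore lies in a ball of radius $2^{\mathrm{poly}}$.

Tighten (1) by half of the slack found in Step 1. If a benchmark exists, the tightened set contains a ball of radius $2^{-\mathrm{poly}}$. Its center is the point of Step 1, with a small multiple of the identity added to $W$.

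For fixed $(\mu,W)$, the function $\widetilde F_s$ is piecewise cubic and constant on its two unbounded pieces. Its knots are $T\pm\sigma/2$ and $T\pm3\sigma/2$, with $T$ ranging over the support. The most violated constraint can thus be located to any precision in polynomial time.

The ellipsoid method (Grötschel et al., 1988) now either finds a point satisfying (1) or certifies that no such ball exists. The other half of the slack absorbs numerical errors. $\square$

### Proof of Corollary 3.3

For $s\ne s'$, we have $\mathbb E_sv^2+\mathbb E_{s'}v^2\le D_2(f)^2/\pi_{\min}$. By the quadratic bound in (5), the errors for the two groups sum to at most $D_2(f)^2/(2\pi_{\min}\sigma^2)$. This is at most $\delta/2$ whenever $D_2(f)\le\rho$.

The benchmark's mean coefficient is therefore feasible, so the minimizer has $\mathbb E v_1^2\le\rho^2$. The same error bound, applied to the minimizer, gives $\mathcal U_{\mathcal Z}(\hat f)\le\varepsilon+\delta$. Finally, $D_2(\hat f)^2=\mathbb E v_1^2+\sigma^2/4$. $\square$

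### Proof of Theorem 3.4

We use the VC inequality (see Boucheron et al., 2005). For a class of VC dimension $V$ and $n$ observations, with probability at least $1-\eta$, all empirical frequencies are within $O\big(\sqrt{(V+\log(1/\eta))/n}\big)$ of their probabilities.

For large $C$, the following three events hold together with probability at least $0.9$.

- Every empirical group proportion is at least $\pi_{\min}/2$, by the Chernoff bound.
- In every group, all halfspaces in $X$ have empirical frequency within $\delta/6$ of their probability.
- For every $w$, the empirical mean of $|\mathrm{clip}\langle w,X\rangle-T|^r$ is within $C(2A)^r\sqrt{d/N}$ of its expectation.

For the third event, the superlevel sets of this loss are Boolean combinations of boundedly many halfspaces in $(X,T)$. They have VC dimension $O(d)$, and we integrate over the level. The last two statements extend to randomized coefficients by averaging.

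By Markov's inequality, the benchmark has empirical error at most $10\rho$ with probability at least $0.9$. On all four events, it is a benchmark for the empirical instance with tolerance $\varepsilon+\delta/3$. The new parameters multiply the bound of Theorem 2.1(1) by at most $10\cdot2\cdot3=60$.

The output therefore has empirical violation at most $\varepsilon+2\delta/3$ and empirical error at most $\Lambda$. Clipping preserves the events $\{f\le z\}$ for $z\in[-A,A)$ and does not increase the error. The two uniform bounds finish the proof. $\square$

## C. Proofs for Section 4

### Proof of Theorem 4.1, part 1

The variables are a displacement $v\in\mathbb R^d$ for each support point and a symmetric matrix $V$, subject to
$$V\succeq\mathbb E[vv^\top],\qquad V\succeq\rho^2I/d,\qquad \operatorname{tr}V\le3\rho^2 .$$
Put $\sigma_m^2=\vartheta_m^\top V\vartheta_m/(\pi_{\min}\delta)$. This number lies in a known interval whose endpoints have ratio $3d$. So there is a fixed grid $\Sigma_m$ of size $O(\log(3d)/\delta)$ that meets $[\sigma_m,(1+\delta)\sigma_m]$ for every admissible $V$.

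Let $\Phi$ be the standard Gaussian distribution function. For $\sigma\in\Sigma_m$ and $a=(z_m-\langle\vartheta_m,T\rangle)/\sigma$, define
$$\widetilde F_s(m,\sigma)=\mathbb E_s\Big[\Phi(a)-\Phi'(a)\frac{\langle\vartheta_m,v\rangle}{\sigma}\Big],\qquad \eta(m,\sigma)=\frac{\vartheta_m^\top V\vartheta_m}{8\pi_{\min}\sigma^2}.$$
For all $m$, $\sigma\in\Sigma_m$ and $s,s'$, add the linear constraints
$$|\widetilde F_s(m,\sigma)-\widetilde F_{s'}(m,\sigma)|\le\varepsilon+\delta/4+\eta(m,\sigma).$$
This is a bounded semidefinite feasibility problem.

Consider a predictor $f$ such that $f-T$ has conditional mean $v$ and second moment matrix at most $V$. Add $\mathcal N(0,\sigma^2)$ noise to $\langle\vartheta_m,f\rangle$. Since $|\Phi''|\le\frac14$, the argument of Corollary 3.3 shows that the resulting gap between groups $s$ and $s'$ at $z_m$ is within $\eta(m,\sigma)$ of $\widetilde F_s-\widetilde F_{s'}$.

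A benchmark stays $\varepsilon$-fair along $\vartheta_m$ after independent noise is added. It therefore gives a point satisfying all constraints with slack, namely
$$v=\mathbb E[f-T\mid T,S],\qquad V=\mathbb E[(f-T)(f-T)^\top]+\frac{3\rho^2}{2d}I .$$
As before, the ellipsoid method then finds a feasible point in polynomial time.

Given any feasible point, return
$$\hat f=T+v+\mathcal N\big(0,V/(\pi_{\min}\delta)\big).$$
Then $D(\hat f)^2\le3\rho^2+3\rho^2/(\pi_{\min}\delta)\le6\rho^2/(\pi_{\min}\delta)$.

Along $\vartheta_m$, the noise has standard deviation $\sigma_m$. Take $\sigma\in\Sigma_m\cap[\sigma_m,(1+\delta)\sigma_m]$, so that $\eta(m,\sigma)\le\delta/8$. With noise level $\sigma$, the gap is at most $\varepsilon+\delta/4+2\delta/8$. Since $|x\Phi'(x)|\le\frac14$, replacing $\sigma$ by $\sigma_m$ changes each group's probability by at most $\delta/4$. The gap of $\hat f$ is thus at most $\varepsilon+\delta$. $\square$

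### Proof of Theorem 4.1, part 2

**Step 1: a tripartite system.** Write $\pi=\pi_{\min}$. Choose an integer $Q$ such that $p=4/Q\in[64\delta,128\delta]$. Choose $\gamma$, with $1/\gamma$ an integer, so small that
$$20\gamma+2\sqrt{\gamma/\pi}<2\delta. \tag{7}$$

Take a system from Håstad's theorem and make three copies of its variables. Replace each equation by its six orderings, taking the $j$-th variable from the $j$-th copy. The new polynomial $P$ is the symmetric trilinear form of the old one.

In the YES case, a fraction $1-\gamma$ of the equations can still be satisfied. In the NO case, polarization gives $|P|\le(3^3/3!)\,2\gamma=9\gamma$ on the cube. We discard unused variables.

**Step 2: the population.** For each equation $e$, let $\zeta_{e,0},\dots,\zeta_{e,3}\in\{\pm1\}^3$ be its four solutions. Set $\zeta_{e,l}=0$ for the other $l\in\mathbb Z_Q$.

A *test* is a triple $t=(e,\theta,j)$ with $j\in\mathbb Z_Q$. Score vectors are pairs $(y,u)$, with $y$ indexed by variables and $u$ by tests. With $t$ uniform, define
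$$\|(y,u)\|^2=\mathbb E_e|y_e|^2+\gamma^{-1}\mathbb E_t u_t^2,\qquad \langle\vartheta_t,(y,u)\rangle=\langle\theta,y_e\rangle+u_t .$$
A rational rescaling of the coordinates turns this weighted norm into the Euclidean one up to a factor $2$, which only affects $c'$. Each direction $\vartheta_t$ is used with all thresholds in $\gamma\mathbb Z\cap[2,4]$.

Group $-$ has mass $\pi$ and target $T=0$. In group $+$, draw $i$ uniformly from $\mathbb Z_Q$ and set $T=(0,u^i)$, where
$$u^i_{(e,\theta,j)}=\langle\theta,\zeta_{e,i+j}\rangle .$$

**Step 3: the YES case.** Leave group $+$ unchanged. In group $-$, predict $0$ with probability $1-p$. Otherwise predict $(y,u)$, constructed as follows. Obtain $y$ from the good assignment by multiplying its three copies by three signs, drawn uniformly subject to having product $1$. Set $u_t=0$ if $e$ is satisfied, and $u_t=-2\theta_1y_{e_1}$ if not.

Then $\langle\theta,y_e\rangle+u_t=\langle\theta,\zeta\rangle$, with $\zeta$ uniform on the four solutions of $e$. The two groups therefore have the same law along every $\vartheta_t$. The cost is $D^2\le\pi p(3+4)$, so we may take $\rho^2=O(\pi\delta)$.

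**Step 4: the NO case.** Suppose that $f$ is a $(1/23)$-solution, and write $f-T=(y,u)$. The function $g(x)=(1-|x-3|)_+$ is $1$-Lipschitz and satisfies the hypothesis of Lemma A.1. With $t$ uniform and independent of $(T,S,f)$, put
$$I_s=\mathbb E_s\big[\chi\,g(\langle\vartheta_t,f\rangle)\big].$$
The function $g$ is within $\gamma$ of a combination of the threshold indicators whose coefficients have absolute sum $2$. Hence
$$|I_+-I_-|\le2\delta+2\gamma. \tag{8}$$

The bound on $D(f)$ gives
$$\mathbb E_s|u_t|\le\sqrt{\gamma/\pi},\qquad \mathbb E_+|\langle\theta,y_e\rangle|\le\sqrt2\,D(f)\le\tfrac1{16}.$$
By Lemma A.1, $I_-\le9\gamma+\sqrt{\gamma/\pi}$.

In group $+$, the index $i+j$ is uniform given $(i,y,e,\theta)$. The indices with $\zeta_{e,i+j}=0$ are again controlled by Lemma A.1. For a solution $\zeta$ of $e$, we have $\chi\,g(\langle\theta,\zeta\rangle)=\mathbf 1\{\theta=\zeta\}$, whose mean is $1/8$. Therefore
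$$I_+\ge p\Big(\frac18-\frac1{16}\Big)-9\gamma-\sqrt{\gamma/\pi}.$$
Since $p/16\ge4\delta$, these bounds contradict (7) and (8).

Every predictor meeting the parity constraints thus has $D^2>23^{-2}$. As $\rho^2=O(\pi\delta)$, this exceeds $c'\rho^2/(\pi\delta)$ for an absolute $c'>0$. $\square$
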